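# Synthesis of Communication Policies for Multi-Agent Systems That Can Wait: A Threshold at Half the Team

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider teams of $N$ agents with a common reach-avoid objective, of which only $K$ may communicate in each step. The team executes a joint policy by imaginary play, in the model of Soudijani and Dimitrova, and has no public information. We ask how large $K$ must be if the agents are able to wait. Suppose that the team has private registers with $R$ joint values and a deadline of $H\ge R^4$ steps. For $2\le K<N$, we prove that the least loss $\varepsilon$ relative to full communication satisfies, in the worst case,
$$\log(1/\varepsilon)=\Theta(R),\qquad \Theta(R+\log H),\qquad \Theta(R\log H)$$
for $2K<N$, $2K=N$ and $2K>N$, respectively. Thus a fixed amount of memory makes the loss arbitrarily small exactly when at least half of the team may communicate. Five bits for the whole team then suffice for every task. The policies are explicit and are obtained from any deterministic optimal centralized policy.

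## 1 Introduction

An optimal policy for a cooperative multi-agent system (MAS) usually lets each agent's action depend on the states of the others. When the channel cannot carry all of these states, agents must act on estimates. Soudijani and Dimitrova [2025] model this by a *communication policy*, which selects $K$ of the $N$ agents to exchange their states in each step, and an *action policy*, which the agents apply to imaginary copies of their teammates. They seek positional policies that lose as little reach-avoid probability as possible.

Many agents, including the robots of their first benchmark, can stand still. Such a team can pause while information spreads, which suggests that $K=2$ should always be enough. The difficulty lies in ending the pause. Some tasks require several agents to move in the same step. A positional communication policy has no timetable, and under imaginary play the action policy is not even told whether a meeting is taking place.

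In this paper, we determine *how many agents need to communicate when the team can wait*. We allow the agents private registers and find the trade-off between loss, memory and time, up to constant factors in the exponent. There are three regimes.

- If fewer than half of the agents communicate, the loss is exponentially small in the number of register values, and no amount of time removes it.
- If exactly half communicate, the contributions of memory and time to the exponent add.
- If more than half communicate, they multiply.

Our policies let the imaginary copies disagree on purpose. A combination of register values that no agent could have imagined proves that a real meeting is in progress. At $2K=N$, one half of the team also infers from its own silence that the other half has met.

**Related work.** Imaginary play was introduced by Karabag et al. [2022], who bound its loss in terms of total correlation. The closest work to ours is [Soudijani and Dimitrova, 2025], which adds communication policies and minimizes a proxy for an entropy-based cost. Both bound the loss of a given policy from above. We give matching upper and lower bounds on the loss of the best policies.

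Acting simultaneously over unreliable links is the coordinated attack problem [Gray, 1978; Halpern and Moses, 1990]. Varghese and Lynch [1996] bound the error of randomized protocols for it in terms of the number of rounds. We take from this literature the method of chains of indistinguishable executions, as well as the use of silence as a message [Goren and Moses, 2020]. Bollig et al. [2026] relate consensus to the decidability of synthesis under message adversaries. In our setting the meetings are random, as in population protocols [Angluin et al., 2006], but the team chooses their distribution.

The use of rare transitions to make the most of a finite memory goes back to Hellman and Cover [1970]. Probabilities of different orders of magnitude are also central to limit-sure winning in team games [Brice et al., 2026]. To our knowledge, neither the threshold at $N/2$ nor the trade-offs around it have appeared before.

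## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Agent $i\in[N]$ is a finite Markov decision process $(\mathcal S^i,\mathcal A^i,P^i,s^i_{init})$. The team has joint states $\mathcal S=\prod_i\mathcal S^i$, joint actions $\mathcal A=\prod_i\mathcal A^i$, and independent transitions
$$P(s,a)(u)=\prod_i P^i(s^i,a^i)(u^i).$$

A *game* $G$ consists of such a team and disjoint sets $\mathcal S_{target},\mathcal S_{avoid}\subseteq\mathcal S$. The team *wins* if it enters $\mathcal S_{target}$ before $\mathcal S_{avoid}$, and *loses* if it enters $\mathcal S_{avoid}$ first. Let $v^*$ be the maximal probability of winning under full communication. A policy that attains $v^*$ is *optimal*.

Some deterministic positional policy $\sigma:\mathcal S\to\mathcal A$ maximizes the winning probability from every state [Baier and Katoen, 2008]. Let $\tau$ be the step at which $\sigma$ wins, with $\tau=\infty$ if it does not. Since $\sigma$ induces a finite Markov chain, there are $C,\gamma>0$ such that
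$$\mathbb P(n<\tau<\infty)\le Ce^{-\gamma n}\quad\text{for all } n. \tag{1}$$

## 3 Problem Formulation

We begin with a task that requires both an exchange of information and a simultaneous move.

**Example 1 (the lifting game).** $N$ robots stand around a load. Each robot can *inspect* its side once, which gives it a private fair bit. After that it can *lift* once, with grip $0$ or $1$. It can always wait, and inapplicable actions have no effect. Thus each robot has seven states and four actions.

The team wins if all robots lift in the same step and the grip of each robot $i$ equals the bit of robot $i+1$, cyclically. Every other state in which some robot has lifted belongs to $\mathcal S_{avoid}$. Under full communication the team wins in two steps, so $v^*=1$.

**Definition 1.** A game is *patient* if every agent has, in every state, an action *wait* that leaves its state unchanged with probability one.

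**Definition 2.** To equip a game with *registers*, we give each agent $i$ a finite set $\mathcal R^i$ and an initial value. Its states become $\mathcal S^i\times\mathcal R^i$ and its actions become $\mathcal A^i\times\mathcal R^i$. The action $(a,r)$ performs the *physical* action $a$ and writes $r$. The objective ignores the registers. Their *size* is $\prod_i|\mathcal R^i|$.

### Execution under Restricted Communication

We use the execution model of [Soudijani and Dimitrova, 2025] without public information. A positional communication policy $\pi_{comm}$ is then a distribution on the set $\mathcal A_{comm}$ of *coalitions*, the $K$-element subsets of $[N]$. A positional action policy $\pi_{act}$ maps joint states, including registers, to distributions over joint actions.

Each agent $i$ holds a *view*. This is a joint state whose $i$-th coordinate is the real state of $i$ and whose other coordinates are imaginary copies. A *configuration* is a tuple of $N$ views. Initially every view is the initial state. A step proceeds as follows.

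1. A coalition $c$ is drawn from $\pi_{comm}$, independently of the past. Agents outside $c$ are *absent*. The *blocks* are $c$ and the singletons of absent agents.
2. Each block forms a view. An absent agent uses its own. The coalition uses the real states of its members and, for all other agents, the copies held by its *leader* $\min c$.
3. Each block, with view $y$, independently draws a joint action $a\sim\pi_{act}(y)$. Its members execute their components of $a$.
4. Each member independently draws its new view from $P(y,a)$. Its own coordinate is its new real state.

**Problem.** Given a patient game $G$, determine
$$\varepsilon_G(R,H)=v^*-\sup\ \mathbb P(\text{the team wins within } H \text{ steps}).$$
The supremum ranges over registers of size at most $R$ and over positional pairs $(\pi_{comm},\pi_{act})$ in which $\pi_{act}$ is optimal under full communication, without a deadline.

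For fixed registers and $H=\infty$, the optimization is Problem 1 of [Soudijani and Dimitrova, 2025]. Our main result is the following.

**Theorem 1.** *Let $2\le K<N$, $R\ge32$ and $H\ge R^4$, and put*
$$\Lambda(R,H)=\begin{cases}R&\text{if }2K<N,\\ R+\log H&\text{if }2K=N,\\ R\log H&\text{if }2K>N.\end{cases}$$

*(a) Every patient game $G$ satisfies $\varepsilon_G(R,H)\le C e^{-\kappa\Lambda(R,H)}$, where $C,\kappa>0$ depend only on $G$ and $K$.*

*(b) The lifting game satisfies $\varepsilon_G(R,H)\ge e^{-C'\Lambda(R,H)}$, where $C'$ depends only on $N$. This holds even if $\pi_{act}$ is not required to be optimal.*

**Corollary 1.** *Let $K<N$. If $K\ge2$ and $2K\ge N$, then $\lim_{H\to\infty}\varepsilon_G(32,H)=0$ for every patient game. Otherwise, the lifting game has $\lim_{H\to\infty}\varepsilon_G(R,H)>0$ for every $R$.*

Section 4 gives the policies for part (a), and Section 5 gives the argument for part (b). The proofs are in Appendices A and B.

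## 4 Policy Synthesis

Fix a patient game and a deterministic positional optimal policy $\sigma$. Constants in this section may depend on the game.

### 4.1 Simulating One Step of the Centralized Policy

A *protocol* is a pair of positional policies such that, at a view with physical part $s$, the physical action is always either $\sigma(s)$ or a joint wait. A view is *correct* if its physical part is the real physical state.

A protocol has *$(\beta,h)$-rounds* if there is a set of *ready* configurations, containing the initial one, with the following property. From a ready configuration with real physical state $s$, with probability at least $1-\beta$ there is a step $t\le h$ such that

- all agents wait before step $t$;
- the real physical action in step $t$ is $\sigma(s)$;
- the actions drawn in step $t$ lead to a ready configuration, whatever their outcome.

**Lemma 1.** *If a protocol with registers of size at most $R$ has $(\beta,h)$-rounds, then $\varepsilon_G(R,H)=O(\beta+e^{-\gamma H/h})$.*

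For $K\le j\le N$, let $d_j=\{1,\dots,K-1\}\cup\{j\}$. We also write $c_0=d_K=[K]$.

### 4.2 A Clock

The first protocol works for every $K\ge2$. The coalition is uniform among $d_K,\dots,d_N$. The register of agent 1 counts steps modulo $R$, starting from $0$. The action policy plays $\sigma$ when the count is $R-1$ and waits otherwise.

**Proposition 1.** *The clock protocol has $(O(e^{-\Omega(R)}),R)$-rounds.*

### 4.3 More than Half of the Team

Let $N/2<K<N$ and $c_1=\{1\}\cup\{N-K+2,\dots,N\}$. Then $c_0\cup c_1=[N]$ and $N\in c_1\setminus c_0$. The communication policy selects $c_1$ with probability $\delta\le1/2$ and $c_0$ otherwise.

Agent 1 stores a phase in $[2k+1]$, initially $1$. Agents 1 and $N$ each store a bit, initially $0$. In every step, the action policy writes one fresh fair bit to both bit registers. It also acts on the phase as follows.

- In phase $k+1$ it waits, and advances the phase only if the two bits in the view differ.
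- In phase $2k+1$ it plays $\sigma$ and returns to phase $1$.
- In every other phase it waits and advances the phase by one.

The bits can differ only at a real meeting of $c_1$. Such a meeting starts a countdown, during which the frequent coalition $c_0$ informs the remaining agents.

**Proposition 2.** *This protocol has registers of size $4(2k+1)$. For every $n\ge1$, it has $(2\delta^k+e^{-\delta n/4},\,2k+2n)$-rounds.*

### 4.4 Exactly Half of the Team

Let $N=2K\ge4$, $\ell=K+1$ and $c_1=\{\ell,\dots,N\}$. Two coalitions now cover the team only if they are disjoint, so the preceding protocol does not apply.

The communication policy selects $c_1$ with probability $\delta$, each of $d_\ell,\dots,d_N$ with probability $\delta^2/K$, and $c_0$ otherwise. Four agents have registers: $r^1\in\{0,1,\mathsf A,\mathsf B\}$ and $r^K,r^\ell,r^N\in\{0,1\}$, all initially $0$. The action policy is given below, where $*$ matches any value and $b,x\in\{0,1\}$.

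| $(r^1,r^K,r^\ell,r^N)$ in the view | Physical action | Values written |
|---|---|---|
| $(b,*,1-b,*)$ | wait | $(\mathsf A,1,0,1)$ with probability $\delta^2$, otherwise as in the last row |
| $(\mathsf A,1,*,x)$ | wait | $(\mathsf B,x,0,0)$ |
| $(\mathsf B,0,*,*)$ | $\sigma$ | $(0,0,0,0)$ |
| all others | wait | $(b,0,b,0)$ for a fresh fair bit $b$ |

A move takes three consecutive meetings $d_\ell,c_1,c_0$. At the first, the leaders 1 and $\ell$ imagine that agents $K$ and $N$ have written $1$, which is false. Each leader can therefore recognize the next meeting of its own half. If $c_0$ finds that it has missed exactly one step, it concludes that $c_1$ has met, since the other coalitions are much rarer.

**Proposition 3.** *This protocol has registers of size $32$. For $\delta\le2/5$, it has $(O(\delta),\lfloor\delta^{-7}\rfloor)$-rounds.*

### 4.5 Games That Need No Registers

If the agents can move one at a time, then $K=2$ suffices without any change to the game.

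**Theorem 2.** *Let $G$ be patient and $2\le K<N$. Suppose that some deterministic positional optimal policy lets all but at most one agent wait in each state. Then $\lim_{H\to\infty}\varepsilon_G(1,H)=0$. Such a policy exists whenever $v^*=1$ and every local action leaves the local state unchanged with positive probability.*

The second condition covers navigation tasks that are almost surely solvable under full communication and in which every move can fail.

## 5 Lower Bounds

Fix the lifting game, registers of size at most $R$, and any positional pair of policies. Let $\varepsilon$ be the probability of not winning within $H$ steps. Constants in this section depend only on $N$.

Put $m=7^NR$. There are at most $m$ views and at most $m^2$ pairs of a view and a joint action. Let $\Phi$ be the Markov chain on views that $\pi_{act}$ induces under full communication. The first lemma says that an agent cannot tell whether its last meeting is still going on.

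**Lemma 2.** *Fix a configuration and a sequence of coalitions. Suppose that agent $j$ belongs to the same block in the first $t\ge1$ steps and is absent in all later steps. Then its real trajectory is distributed as the $j$-th coordinate of $\Phi$, started from the view that this block forms in the first step.*

A *word* is a sequence $w\in\mathcal A_{comm}^m$, and $\pi(w)=\prod_t\pi_{comm}(w_t)$ is its probability. Two words are joined by an *exact link* in either of the following cases.

- **(L1)** They agree before some step, and some agent is absent in both from that step on.
- **(L2)** They agree up to and including some step $k$, and there is $j\in w_k$ such that each word continues with zero or more repetitions of $w_k$, after which $j$ is always absent.

By Lemma 2, the trajectory of the agent in question has the same law under both words.

For $N=2K$ we need one more kind of link. Write $\bar c=[N]\setminus c$. For a prefix $u$, a coalition $d\ne\bar c$ and $t\ge0$, a *weak link* leads from $u\,d\,\bar c\,c^t$ to $u\,d\,d\,c^t$.

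A word is *split* if it has the form $c^m$ or, when $N=2K$, the form $\bar c\,c^{m-1}$. Under a split word, $c$ and its complement never communicate.

A configuration is *live* if no agent has really lifted. Run $m$ steps from a live configuration $z$ under a word $w$, continuing even if the game is decided. Let $T_i\in[m]\cup\{\infty\}$ be the step in which agent $i$ lifts, and let $e(z,w)$ be the probability of losing in these steps. For $I\subseteq[m]$, put $f_I(z,w)=\mathbb P(T_1\in I)$.

**Lemma 3.** *If an exact link joins $w$ and $w'$, then*
$$f_I(z,w)\le f_I(z,w')+e(z,w)+e(z,w').$$
*For a weak link from $w$ to $w'$, the same holds with $m^2e(z,w)^{1/K}$ added on the right.*

**Lemma 4.** *If $w$ is split, then $f_{\{m\}}(z,w)\le3e(z,w)$ for every live $z$. For the initial configuration $z_0$, we also have $f_{[m]}(z_0,w)\le\frac12+e(z_0,w)$.*

So if every word can be linked to a split word through words that are not much less likely, the team must often fail.

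**Lemma 5.** *Let $\mathcal C\subseteq\mathcal A_{comm}$ and $0<\theta\le1$. Suppose that, with probability at least $3/4$, the first $H+m$ coalitions all lie in $\mathcal C$. Suppose also that from every $w\in\mathcal C^m$ a chain of at most $2m$ links leads to a split word, and that every word $w'$ on this chain has $\pi(w')\ge\theta\pi(w)$. Then*
$$\varepsilon\ge 2^{-O(m)}\,\theta\,H^{-K}.$$
*If all the links are exact, then $\varepsilon\ge2^{-O(m)}\theta$, also for $H=\infty$.*

The three regimes of Theorem 1(b) correspond to three kinds of chains. For $2K<N$, any two coalitions miss a common agent, so a word can be overwritten from its end with the most likely coalition. For $2K=N$, this requires one extra unlikely meeting at a time. For $2K>N$, our chains use up to $m$ of them.

**Corollary 2.** *Let $2\le K<N\le2K$. With suitable registers of size at most $32$, the lifting game is an instance of Problem 1 of [Soudijani and Dimitrova, 2025] that has no solution: the supremum of the winning probability is $1$, and no pair attains it.*

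## 6 Discussions and Future Work

**Cost minimization.** For a fixed action policy, the cost function of [Soudijani and Dimitrova, 2025] and its proxy are affine in $\pi_{comm}$. Without public information, some single coalition is therefore always among the minimizers. A single coalition wins the lifting game with probability at most $1/2$, whereas the policies of Section 4 approach $1$. A cost function that credits rare meetings would be useful.

**Other execution models.** For $2K<N$, the lower bound uses only that an absent agent runs a fixed finite Markov chain, independently of the others and of which coalition meets. It thus applies to every finite-state scheme with this property, whatever the coalition exchanges. It does depend on there being no common signal. A public bit, or an action policy that can read the selected coalition, could announce the end of a pause.

**Limitations.** Our results concern patient games, and the constants in the exponents are not matched. We do not know the least register size for which Corollary 1 holds.

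## A Proofs from Section 4

We use two facts about periods in which all blocks wait. First, a meeting whose leader has a correct view gives all its members correct views, and an absent agent keeps its physical view. Second, agent 1 leads every meeting it attends. Hence its copy of an agent's physical state is right from their first meeting onward.

**Proof of Lemma 1.** Whether a round succeeds is determined before the outcome of its last step is drawn. Given success, the next real state therefore has law $P(s,\sigma(s))$. By induction on the number of rounds, the team wins within $H$ steps with probability at least
$$\mathbb E\big[(1-\beta)^\tau;\ \tau\le\lfloor H/h\rfloor\big]\ \ge\ v^*-\beta\,\mathbb E[\tau;\tau<\infty]-Ce^{-\gamma\lfloor H/h\rfloor}.$$
Here we used (1), which also shows that $\mathbb E[\tau;\tau<\infty]$ is finite.

It remains to make the action policy optimal. Modify it so that, at every view, with probability $\zeta>0$ it plays $\sigma$ and keeps the registers. Under full communication the physical path is then a path of $\sigma$ with almost surely finite pauses, so the modified policy is optimal. The probability of winning within $H$ steps under restricted communication is continuous in $\zeta$. Let $\zeta\to0$. ∎

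**Proof of Proposition 1.** All views always show the same count. Call a configuration ready if this count is $0$, and let $n=\lfloor(R-1)/2\rfloor$. If every $d_j$ occurs in the first $n$ steps, the view of agent 1 becomes correct. If every $d_j$ occurs again in the next $n$ steps, all views become correct, and all agents play $\sigma(s)$ in step $R$. These conditions fail with probability at most $2N(1-1/N)^n$. ∎

**Proof of Proposition 2.** After every step, the two bits agree within each view. Call a configuration with this property ready if all its views have phase $1$.

In the first $k$ steps, all views advance together to phase $k+1$. Except with probability $\delta^k$, the coalition $c_0$ meets during these steps. Agent 1 then knows the physical states of $c_0$.

An absent agent sees equal bits. So does $c_0$, which takes both bits from the view of agent 1. Hence the first block to leave phase $k+1$ is $c_1$. A step with coalition $c_0$ makes the real bits of agents 1 and $N$ independent and fair. Each successive pair of steps therefore ends phase $k+1$ with conditional probability at least $(1-\delta)\delta/2\ge\delta/4$. So the phase ends within $2n$ steps, except with probability $e^{-\delta n/4}$.

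Since $c_0\cup c_1=[N]$, the meeting that ends it gives all members of $c_1$ correct views with phase $k+2$. From then on they count in step with agent 1, who attends every meeting. The other agents stay in phase $k+1$ until $c_0$ meets, at which point they adopt the phase of agent 1 and a correct view.

Except with probability $\delta^k$, the coalition $c_0$ meets in one of the next $k$ steps. In the last of these steps every block then has a correct view with phase $2k+1$. All agents play $\sigma(s)$, and the resulting configuration is ready. ∎

**Proof of Proposition 3.** Call a view *idle* if its registers have the form $(b,0,b,0)$. A configuration is

- *ready* if all views are idle;
- *quiet* if all views are idle, except that the view of $\ell$ may show $(\mathsf B,1,0,0)$;
- *armed* if the views of the members of $d_\ell$ show $(\mathsf A,1,0,1)$ and all others are idle.

Since $K,N\notin d_\ell$, the real values of $r^K$ and $r^N$ are $0$ in all three cases.

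*From a quiet configuration.* Every block other than $d_\ell$ forms a view that is idle or shows $(\mathsf B,1,0,0)$, and so uses the last row of the table. The coalition $d_\ell$ uses the first or the last row. Thus all blocks wait, and the next configuration is ready or armed. We call a step of the latter kind a *launch*.

*From an armed configuration.* If $c_0$ meets, it sees $(\mathsf A,0,0,1)$ and becomes idle, while $\ell$ moves to $(\mathsf B,1,0,0)$. All blocks wait and the configuration is quiet. We say that the launch is *cancelled*.

If instead $c_1$ meets, it sees $(\mathsf A,1,0,0)$, and its members move to $(\mathsf B,0,0,0)$. Agents $1,\dots,K-1$ move to $(\mathsf B,1,0,0)$, agent $K$ stays idle, and all blocks wait. If $c_0$ meets next, it sees $(\mathsf B,0,0,0)$, as do all absent agents. Every block plays $\sigma$ and the configuration becomes ready. We say that the launch is *completed*.

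Starting from a ready configuration, all blocks therefore wait up to and including the first uncancelled launch. Let $h_0=\lceil\delta^{-3}\rceil$. The round succeeds if the following four events occur, and each fails with probability $O(\delta)$.

1. *There is no launch in the first $h_0$ steps.* From a quiet configuration a launch has probability at most $\delta^4$, and $h_0\delta^4=O(\delta)$.

2. *The first $h_0$ coalitions contain $c_0,d_\ell,\dots,d_N,d_\ell,c_1,c_0$ as a subsequence.* The expected time for this is $O(\delta^{-2})$, so Markov's inequality applies. Together with event 1, it makes the view of agent 1 correct, then that of $\ell$, and then all views. They stay correct while all blocks wait.

3. *The first uncancelled launch occurs by step $\lfloor\delta^{-7}\rfloor-2$.* From a quiet or armed configuration, two meetings of $c_0$ make the real values of $r^1$ and $r^\ell$ independent fair bits. If $d_\ell$ and $c_1$ follow, there is an uncancelled launch with probability $\delta^2/2$. So every four steps produce one with conditional probability $\Omega(\delta^5)$, and Markov's inequality applies again.

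4. *The first uncancelled launch is completed.* Coalitions are independent of the past, so this has probability $\frac{\delta}{\delta+\delta^2}(1-\delta-\delta^2)\ge1-3\delta$. ∎

**Proof of Theorem 1(a).** Since $H/R\ge R$, Lemma 1 and Proposition 1 give $\varepsilon_G=O(e^{-\Omega(R)})$ for every $K\ge2$. This settles the case $2K<N$.

For $2K=N$, apply Proposition 3 with $\delta=H^{-1/14}$. This is less than $2/5$ because $H\ge2^{20}$. Lemma 1 gives $\varepsilon_G=O(H^{-1/14})$. The geometric mean of this bound and the previous one has the required form.

For $2K>N$, apply Proposition 2 with
$$k=\lfloor(R-4)/8\rfloor,\qquad \delta=H^{-1/8},\qquad n=\lfloor\sqrt H/4\rfloor.$$
Then $h=2k+2n\le\sqrt H$ and $\delta^k=e^{-\Omega(R\log H)}$. Both $\delta n$ and $H/h$ are $\Omega(H^{3/8})$, which is $\Omega(R\log H)$ because $R\le H^{1/4}$. Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** Let $\sigma$ be the assumed policy. Draw the coalition uniformly from $d_K,\dots,d_N$. Let the action policy play $\sigma$ with probability $\eta$, in which case the block is *active*, and wait otherwise. Declare all configurations ready.

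An *attempt* lasts until the first step with an active block. It is *regular* if all views are correct before that step and exactly one block is active in it. By the argument for Proposition 1, an attempt is regular with probability at least $1-\alpha(\eta)$ from every configuration, where $\alpha(\eta)\to0$ as $\eta\to0$.

Let $i$ be an agent such that all others wait in $\sigma(s)$. In a regular attempt the active block is uniform among the blocks, so it contains $i$ with probability at least $1/N$. If it does, the real action is $\sigma(s)$. Otherwise all agents really wait and a new attempt begins. An irregular attempt precedes the real move with probability at most $N\alpha(\eta)$. Hence for every $\beta>0$ there are $\eta$ and $h$ that give $(\beta,h)$-rounds, and Lemma 1 applies.

For the second claim, let $W$ be the set of states of value $1$, and let $\sigma$ maximize the winning probability from every state. Take $s\in W\setminus\mathcal S_{target}$ and a successor $u$ of $s$ under $\sigma(s)$. All such successors lie in $W$. Since every local action may have no effect, the states
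$$s_k=(u^1,\dots,u^k,s^{k+1},\dots,s^N),\qquad 0\le k\le N,$$
are among these successors.

At $s_{k-1}$, let agent $k$ play $\sigma(s)^k$ while the others wait. This action can lead to $s_k$. All its outcomes are successors of $s$ under $\sigma(s)$, so they lie in $W$. Applying this along a winning path of $\sigma$, we see that the target is reachable from every state of $W$ by single-agent actions that cannot leave $W$. In each state choose such an action that can reduce the distance to the target, and wait outside $W$. The resulting policy wins almost surely from $W$. ∎

## B Proofs from Section 5

**Proof of Lemma 2.** Suppose that a block has view $y$ and draws the action $a$. The new view of each member has law $P(y,a)$. Since $P$ is a product and the members sample independently, all coordinates of all these views are independent.

If the same block meets again, it takes each coordinate from the view of one of its members. The view that it forms thus also has law $P(y,a)$. Whether $j$ stays in the block or is absent, the next view on which it acts therefore has law $\Phi(y,\cdot)$, given the past. The $j$-th coordinate of that view is the real state of $j$. ∎

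**Proof of Lemma 3.** We omit $z$ and $I$ from $e$ and $f$. The team loses if the $T_i$ are not all equal. Hence, for every agent $i$,
$$|\mathbb P_w(T_i\in I)-f(w)|\le e(w). \tag{2}$$
For an exact link, apply (2) under both words to the agent whose trajectory has the same law.

Now let $w=u\,d\,\bar c\,c^t$ and $w'=u\,d\,d\,c^t$, and let $n=|u|+1$. Let $\mathcal F$ be the history up to and including the actions drawn in step $n$. It has the same law under both words, and given $\mathcal F$ the new views of the agents are independent. Fix $i\in c$ and $j\in\bar c$, and put
$$b=\mathbb P_w(T_j\in I\mid\mathcal F),\qquad x=\mathbb P_w(T_i\notin I\mid\mathcal F),\qquad x'=\mathbb P_{w'}(T_i\notin I\mid\mathcal F).$$
Under $w$, the halves $c$ and $\bar c$ are independent given $\mathcal F$. Therefore
$$\mathbb E[bx]=\mathbb P_w(T_j\in I,\ T_i\notin I)\le e(w).\tag{3}$$

We next compare $x$ with $x'$, conditioning on $\mathcal F$ throughout. The set $D=d\cap c$ is nonempty because $d\neq\bar c$. Under $w'$, let $\xi$ be the pair consisting of the view and the joint action of $d$ in step $n+1$, and let $\mu$ be its law. Under $w$, the members of $D$ are absent in step $n+1$, and each has its own such pair. By the proof of Lemma 2, these pairs are independent with law $\mu$.

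Compare $w'$ conditioned on $\xi$ with $w$ conditioned on all these pairs being equal to $\xi$. In both cases:

- the real states of $D$ after step $n$ are those recorded in $\xi$;
- the views of $D$ after step $n+1$ are independent with law $P(\xi)$;
- the agents of $c\setminus d$ are absent in steps $n$ and $n+1$, and evolve independently of $D$ in these steps;
- only $c$ meets afterwards.

So the event $T_i\notin I$ has the same conditional probability $g(\xi)$ in both cases. There are at most $m^2$ values of $\xi$, and $|D|\le K$. Hence
$$x\ \ge\ \sum_\xi\mu(\xi)^{|D|}g(\xi)\ \ge\ \max_\xi\big(\mu(\xi)g(\xi)\big)^K\ \ge\ (x'/m^2)^K.$$
It follows that
$$b\le(1-x')+bx'\le(1-x')+m^2(bx)^{1/K}.$$
Taking expectations and using Jensen's inequality and (3), we obtain
$$\mathbb P_w(T_j\in I)\le\mathbb P_{w'}(T_i\in I)+m^2e(w)^{1/K}.$$
Two applications of (2) finish the proof. ∎

**Proof of Lemma 4.** Under a split word, $c$ and its complement evolve independently. Fix $i\in c$ and $j\notin c$. By Lemma 2, the trajectory of $j$ is a coordinate of $\Phi$ started from a fixed view.

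Let $g_t(y)$ be the probability that, in $\Phi$ started from $y$, agent $j$ is first in a lifted state at time $t$. Suppose that $g_t(y)>1/2$ for some $t\ge1$. Then $g_t(y)=\sum_{y'}\Phi(y,y')g_{t-1}(y')$, so $g_{t-1}(y')>1/2$ for some $y'$.

Thus $g_m(y)>1/2$ would give views $y_m,\dots,y_0$ with $g_t(y_t)>1/2$ for all $t$. These views are distinct, because $\sum_tg_t(y')\le1$ for every $y'$. There are at most $m$ views, so this is impossible. Hence $\mathbb P(T_j=m)\le1/2$, and by independence
$$\mathbb P(T_i=m)\le2\,\mathbb P(T_i=m,\ T_j\ne m)\le2e(z,w).$$
Together with (2), this proves the first claim.

For the second claim, choose $i\in c$ with $i+1\notin c$, cyclically. The grip of $i$ is independent of the bit of $i+1$. Starting from $z_0$, that bit takes each value with probability at most $1/2$. So the team wins with probability at most $1/2$. If $T_1\le m$, the team has either won or lost by step $m$, which gives the claim. ∎

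**Proof of Lemma 5.** Let $\alpha=1$ if all links are exact, and $\alpha=1/K$ otherwise. Put $\bar e(z)=\sum_w\pi(w)e(z,w)$, where the sum is over all words. If $w'$ lies on the chain of $w$, then
$$\pi(w)\,e(z,w')\le\pi(w)\,e(z,w')^\alpha\le\big(\pi(w)\,e(z,w')\big)^\alpha\le(\bar e(z)/\theta)^\alpha.$$
Apply Lemma 3 along the chain of $w$ and Lemma 4 at its end. Multiply by $\pi(w)$ and sum over the at most $2^{Nm}$ words in $\mathcal C^m$. This gives
$$\sum_{w\in\mathcal C^m}\pi(w)f_{\{m\}}(z,w)\le2^{O(m)}(\bar e(z)/\theta)^\alpha$$
for every live $z$, and
$$\sum_{w\in\mathcal C^m}\pi(w)f_{[m]}(z_0,w)\le\tfrac12+2^{O(m)}(\bar e(z_0)/\theta)^\alpha.$$

Let $Z_n$ be the configuration after $n$ steps. The next $m$ coalitions are independent of it. Put $X_n=\bar e(Z_n)$ if $Z_n$ is live, and $X_n=0$ otherwise.

If the team wins within $H$ steps, then agent 1 lifts either in one of the first $m$ steps, or in a step $n+m$ with $1\le n<H$ and $Z_n$ live. Allowing $1/4$ for coalitions outside $\mathcal C$, we get
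$$1-\varepsilon\le\frac14+\frac12+2^{O(m)}\sum_{0\le n<H}\mathbb E\big[(X_n/\theta)^\alpha\big].\tag{4}$$

Now $\mathbb E[X_n]$ is the probability that the team loses in one of the steps $n+1,\dots,n+m$. The total probability of losing is at most $\varepsilon$. Thus $\mathbb E[X_n]\le\varepsilon$ and $\sum_n\mathbb E[X_n]\le m\varepsilon$.

For $\alpha=1$, inequality (4) gives $\frac14\le2^{O(m)}\varepsilon/\theta$, whether or not $H$ is finite. For $\alpha=1/K$, Jensen's inequality gives $\frac14\le2^{O(m)}H(\varepsilon/\theta)^{1/K}$. ∎

**Proof of Theorem 1(b).** Let $c$ be a most likely coalition, so that $\pi_{comm}(c)\ge2^{-N}$. For a word $w$ and $0\le k\le m$, put
$$w^{(k)}=w_1\cdots w_k\,c^{m-k}.$$
Then $w^{(m)}=w$, the word $w^{(0)}$ is split, and $\pi(w^{(k)})\ge2^{-Nm}\pi(w)$.

*Case $2K<N$.* Let $\mathcal C=\mathcal A_{comm}$. Some agent lies outside $w_k\cup c$, so (L1) joins $w^{(k)}$ and $w^{(k-1)}$. Lemma 5 with $\theta=2^{-Nm}$ gives $\varepsilon\ge2^{-O(R)}$.

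In the other two cases, let
$$q=\frac{1}{2^{N+2}(H+m)},\qquad \mathcal C=\{d:\pi_{comm}(d)\ge q\}.$$
By a union bound, $\mathcal C$ satisfies the first hypothesis of Lemma 5. Since $H\ge R^4$, we have $\log(1/q)=O(\log H)$.

*Case $2K=N$.* Let $w\in\mathcal C^m$. Starting with $k=m$, we continue from $w^{(k)}$, for $k\ge1$, as follows.

- If $w_k\ne\bar c$, then $w_k\cup c\ne[N]$, and (L1) leads to $w^{(k-1)}$.
- If $w_k=\bar c$ and $k=1$, the word is split and we stop.
- If $w_k=w_{k-1}=\bar c$, then (L2), applied at step $k-1$ to an agent of $\bar c$, leads to $w^{(k-1)}$.
- If $w_k=\bar c$ and $d=w_{k-1}\ne\bar c$, a weak link leads to $w_1\cdots w_{k-1}\,d\,c^{m-k}$. From there (L1) leads to $w^{(k-1)}$.

The chain has at most $2m$ links, and all its words have probability at least $2^{-Nm}q\,\pi(w)$. Lemma 5 gives $\varepsilon\ge2^{-O(R)}H^{-O(1)}$.

*Case $2K>N$.* For $w\in\mathcal C^m$ and $k\in[m]$, put $\tilde w^{(k)}=w_1\cdots w_k\,w_k^{m-k}$. Then $\tilde w^{(m)}=w$, and $\tilde w^{(1)}$ is split. If $w_k=w_{k-1}$, the words $\tilde w^{(k)}$ and $\tilde w^{(k-1)}$ coincide. Otherwise they are joined by (L2), applied at step $k-1$ to an agent in $w_{k-1}\setminus w_k$. All these words lie in $\mathcal C^m$ and so have probability at least $q^m$. Lemma 5 with $\theta=q^m$ gives $\varepsilon\ge e^{-O(R\log H)}$. ∎

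**Proof of Corollary 1.** For $K\ge2$, the claims follow from Theorem 1 and the monotonicity of $\varepsilon_G$ in $R$. For $K\le1$, no two agents ever share a block, so the agents are independent. As in the proof of Lemma 4, they win the lifting game with probability at most $1/2$. ∎

**Proof of Corollary 2.** Use the registers of Section 4.3 with $k=3$ if $2K>N$, and those of Section 4.4 if $2K=N$. The proof of Theorem 1(a) shows that the supremum is $1$.

Now fix any pair of policies. Let $\mathcal C$ be the support of $\pi_{comm}$, and let $q$ be its least positive probability. The chains $\tilde w^{(k)}$ above use only exact links and exist for every $K<N$. Lemma 5 with $H=\infty$ and $\theta=q^m$ shows that the pair fails to win with positive probability. ∎
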